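\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Sm}{\mathfrak{S}}
\newcommand{\M}{\mathfrak{M}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\pow}{pow}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{When Can a Trend Be Tested? Size and Power of Arbitrary Tests under Gaussian ARMA and VAR Errors}
\author{Claude}
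\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study tests on the leading coefficient of a polynomial trend whose size is controlled over a whole stationary Gaussian ARMA, VAR, or state space model of given order. \cite{PP2019} showed that common trend tests fail this requirement already in small models. We classify what arbitrary tests can achieve at error processes that are integrated of order zero or one and are otherwise stable and invertible. The answer depends on the number of unit roots plus the number of superfluous states. If this number is at least two, maximin power equals the significance level at every sample size and every distance from the null hypothesis. If it is at most one, a single test detects trends at the rate of infeasible generalized least squares. The power of that procedure is asymptotically attainable if and only if the number equals the order of integration of the tested series.
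\end{abstract}

\section{Introduction}

The literature on testing for a deterministic trend has a clear goal. It seeks a test that keeps its level whatever the persistence of the errors, and that is as powerful as generalized least squares (GLS) with known covariance matrix, for stationary as well as for integrated errors. Steps towards this goal were taken by \cite{CW1997}, \cite{V1998}, and \cite{BV2005}. The tests of \cite{HLT2007} and \cite{PY2009} reach it in the sense of pointwise asymptotics, and \cite{E2020} studies optimal tests when one root is local to unity. In these papers the dynamics other than the largest root are held fixed as the sample grows.

Matters look different if size is taken literally, as the largest null rejection probability at a given sample size. Size can be controlled under Gaussian AR(1) errors \citep{D1990,PP2016}, and for many regressors other than trends even under all stationary Gaussian errors \citep{PP2018}. For polynomial trends, however, \cite{PP2019} prove that a large class of F-type tests has size one, for every critical value, as soon as the error model contains the stationary AR(2) processes. Under a slightly larger model, still contained in ARMA(2,2), they obtain the same conclusion for the tests of \cite{V1998} and \cite{BV2005}. The reason is that a slow stochastic cycle of large amplitude looks like a polynomial.

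This leaves open whether the fault lies with the tests or with the testing problem. Some restriction on the errors is known to be unavoidable (cf.\ \citealp{P2002}), and one option is a numerical bound on persistence, as in \cite{Dou2024} for the location model. Applied work typically specifies a linear model of finite order instead; see \cite{VV2026} for a recent example. The question is whether such a specification, with no bound on the roots, makes trend testing possible, and whether the goal described above can then be reached.

We answer this question for Gaussian ARMA, vector autoregressive (VAR), and state space models, and for one linear restriction on the leading trend coefficient. Power is evaluated at processes that are integrated of order zero or one and are otherwise stable and invertible. To each such process we attach an integer $s$, its \emph{slack}. This is the number of its unit roots plus the number of states of the model that it does not use. There are three cases (Theorem \ref{main}).
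\begin{enumerate}
\item If $s=0$, or if $s=1$ and the tested series is integrated, size control costs no power asymptotically.
\item If $s=1$ and the tested series is stationary, trends can be detected at the GLS rate, but every test of correct size loses power.
\item If $s\geq2$, maximin power equals the significance level, however large the sample and the trend.
\end{enumerate}
One test delivers the positive statements for all processes at once, up to an arbitrarily small loss of power. In particular, the goal of the trend testing literature can be reached in every AR($p$) model, including the AR(2) model in which F-type tests break down. On the other hand, nothing can be done at white noise in the ARMA(2,2) model, at a random walk in the ARMA(2,1) model, or at any VAR with two or more common stochastic trends. For stationary processes we also determine the order of the loss in the second case, and, in state space models, how far a process must be from a process of lower order for testing to be possible and efficient.

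Several ingredients come from earlier work. The slow cycles behind the third case are those of \cite{PP2019}; we show how to build them from unit roots and unused states without changing anything else in the data. The second case uses the small hidden random walk familiar from unit root testing \citep{F1996}. Our test starts by bounding nuisance parameters, as in \cite{D1990}, and it switches according to the strength of identification, as in \cite{AC2012}. Its first step rests on the Hankel rank description of linear systems \citep{A1974,HD1988}, and its second step uses low-frequency variance estimators in the spirit of \cite{M2007}. The new point is that a rank statistic computed from differenced data bounds the number of roots near one uniformly over the stationarity region, even if these roots are almost cancelled, and that this number is all a trend test needs to know.

Section \ref{frame} sets up the problem. Section \ref{results} contains the classification and the test, and Section \ref{further} gives more detailed results on power. Section \ref{conseq} spells out the consequences for ARMA and VAR errors. Proofs are collected in the appendices.

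\section{Framework}\label{frame}

\subsection{The model and basic notation}

We observe the $m$-dimensional vectors
\[
Y_t=\beta_0+\beta_1t+\dots+\beta_kt^k+U_t,\qquad t=1,\dots,n,
\]
where $m\geq1$, $k\geq1$, and $n\geq k+2$. For a given unit vector $a\in\R^m$ we test $\theta=0$ against $\theta\neq0$, where $\theta=a'\beta_k$. All other trend coefficients are unrestricted. The set of mean vectors in $\R^{mn}$ with a given value of $\theta$ is denoted by $\M_\theta$.

We write $L$ for the lag operator, $\Delta=1-L$, and $\G$ for a standard normal variable. Spectral densities $f$ are normalized by $\Gamma(h)=\E U_{t+h}U_t'=\int_{-\pi}^{\pi}e^{\im h\omega}f(\omega)d\omega$. A square matrix is stable if its spectral radius is less than one, and $\sigma_i(\cdot)$ is the $i$-th largest singular value. For functions on $(0,1)$, $\|\cdot\|$ is the $L^2$-norm.

\begin{definition}
Let $D\geq0$ and $\ell$ be integers. The error model $\Sm=\Sm(m,D,\ell)$ consists of all centered stationary Gaussian processes in $\R^m$ with almost everywhere nonsingular spectral density such that
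\begin{equation}\label{real}
\Gamma(h)=B_1A^{h-\ell}B_2\qquad\text{for all }h\geq\ell
\end{equation}
for some real matrices $B_1$, $B_2$ and some real stable $D\times D$ matrix $A$. We assume that $\Sm$ is nonempty.
\end{definition}

We use a standard fact from realization theory \citep[Chapter 2]{HD1988}. A sequence has the form \eqref{real} if and only if it tends to zero and the block Hankel matrix $[\Gamma(\ell+i+i')]_{i,i'\geq0}$ has rank at most $D$. This rank is then attained by the first $D$ block rows and columns.

\begin{remark}\label{examples}\emph{(Special cases)}
(i) $\Sm(1,p,q-p+1)$ is the stationary ARMA($p,q$) model. One inclusion follows from the Yule--Walker equations. For the other, note that by \eqref{real} and the Cayley--Hamilton theorem, for any $m$,
\begin{equation}\label{CH}
\det(I-AL)\,U_t\ \text{ is uncorrelated with }U_{t-h}\text{ for all }h\geq D+\ell .
\end{equation}

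(ii) $\Sm(m,mp,1-p)$ is the stationary VAR($p$) model. Indeed, the Hankel rank is the dimension of the projection of the span of $U_{1-p},U_{2-p},\dots$ on the past at time $0$, and $U_{1-p},\dots,U_0$ already account for $mp$ dimensions.

(iii) $\Sm(m,D,1)$ consists of the stationary state space models with at most $D$ states, that is, of the vector ARMA processes of McMillan degree at most $D$.
\end{remark}

A test is a measurable function $\varphi:\R^{mn}\to[0,1]$. Its size is
\[
\sup_{\mu\in\M_0}\ \sup_{U\in\Sm}\E\varphi(\mu+U),
\]
and its power at $\theta$ and at an error process $U$ is
\[
\pow_\varphi(\theta,U)=\inf_{\mu\in\M_\theta}\E\varphi(\mu+U).
\]
We call $\varphi$ invariant if it is unchanged when an element of $\M_0$ is added to the data. For such tests the infimum is redundant. Throughout, $\alpha\in(0,1)$ is the significance level.

\subsection{Regular processes and their slack}

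Size refers to all of $\Sm$. Power will be evaluated at the following processes, which may have unit roots.

\begin{definition}
Let $P$ be an idempotent $m\times m$ matrix of rank $d$, and let $V$ be a centered stationary Gaussian process whose spectral density $f_V$ is continuous and everywhere positive definite. Put
\[
U_t=(I-P)V_t+P\sum_{i=1}^tV_i,
\]
and regard $\Delta U_t=PV_t+(I-P)\Delta V_t$ as a stationary process indexed by $\mathbb Z$. Let
\[
r=\rank\big[\Cov(\Delta U_{\ell+1+i},\Delta U_{-i'})\big]_{i,i'\geq0}.
\]
The process $U$ is \emph{regular} if $r+d\leq D$. Its \emph{slack} is then $s=D-r$. We set $d_a=1$ if $a'P\neq0$, and $d_a=0$ otherwise.
\end{definition}

Thus $d$ is the number of common stochastic trends, $d_a$ is the order of integration of the tested series $a'U$, and $d_a\leq d\leq s$. Of the $D$ available states, $r$ are needed for the stable dynamics, $d$ carry unit roots, and $s-d$ are superfluous. Regular processes with $d=0$ belong to $\Sm$. Those with $d>0$ are limits of members of $\Sm$, up to the intercept (Lemma \ref{filter}).

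For regular $U$, let $v_n=v_n(U)$ be the variance of the GLS estimator of $\theta$ that uses the true covariance matrix. It is of exact order $n^{-2(k-d_a)-1}$ (Lemma \ref{powerlemma}). At $\theta=b\sqrt{v_n}$ the two-sided GLS test has power
\[
\Pi^*(b)=\Pr(|\G+b|>z_*),\qquad\text{where }\Pr(|\G|>z_*)=\alpha.
\]
We compare this with the maximin power
\[
\Pi_n(b,U)=\sup_\varphi\ \inf_{|\theta|\geq b\sqrt{v_n}}\pow_\varphi(\theta,U),\qquad b>0,
\]
where the supremum extends over \emph{all} tests of size at most $\alpha$.

\section{Results on the power of size-controlled tests}\label{results}

\subsection{The classification}

\begin{theorem}\label{main}
Let $U$ be regular with slack $s$. Then $\alpha\leq\Pi_n(b,U)\leq\Pi^*(b)$, and exactly one of the following cases occurs.
\begin{enumerate}
\item $s=d_a$. Then $\lim_{n\to\infty}\Pi_n(b,U)=\Pi^*(b)$ for every $b>0$.
\item $s=1$ and $d_a=0$. Then $\limsup_{n\to\infty}\Pi_n(b,U)<\Pi^*(b)$ for every $b>0$, but
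\[
\lim_{b\to\infty}\liminf_{n\to\infty}\Pi_n(b,U)=1.
\]
\item $s\geq2$. Then $\Pi_n(b,U)=\alpha$ for every $n$ and every $b>0$.
\end{enumerate}
\end{theorem}

Part 3 follows from a more precise finite-sample statement.

\begin{theorem}\label{imposs}
Let $U$ be regular with $s\geq2$. For every $n$, every test $\varphi$ of size at most $\alpha$, and every $\tau>0$,
\[
\E\,\pow_\varphi(\tau\G,U)\leq\alpha .
\]
\end{theorem}

\begin{remark}
Let $U$ be as in Theorem \ref{imposs}.

(i) The theorem bounds averages of the power function, not its individual values. It implies that a test whose power at $U$ tends to one as $|\theta|\to\infty$ has size one. This holds regardless of how the test is built, for example after estimating the order or the cointegrating rank.

(ii) Consider a confidence set $\mathcal I$ for $\theta$ with coverage at least $1-\alpha$ over $\Sm$, which satisfies $\mathcal I(y+\mu)=\mathcal I(y)+\theta$ for $\mu\in\M_\theta$. The associated test has power $\Pr(-\theta\notin\mathcal I(U))$. Letting $\tau\to\infty$ shows that $\mathcal I(U)$ is unbounded with probability at least $1-\alpha$. Compare \cite{D1997}, where this happens at points at which the parameter is not identified. Here $\theta$ can be estimated consistently at $U$.
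\end{remark}

\subsection{A test for all processes with slack at most one}\label{sectest}

The test has two steps. The first asks how many roots could be near one. Put $Z_t=\Delta^{k+1}Y_t$, which does not depend on the trend, and $\hat\gamma=n^{-1}\sum_{t=k+2}^n\|Z_t\|^2$. Form the stacked vectors
\[
Z_t^+=(\Delta^2Z_{t+\ell+k+3+i})_{i=0}^{D-1},\qquad Z_t^-=(Z_{t-i})_{i=0}^{D-1},
\]
and let $\hat H=n^{-1}\sum_tZ_t^+Z_t^{-\prime}$, the sum being over those $t$ for which both vectors are observed. Define
\[
\Lambda_j=\sqrt n\,\sigma_{D-j}(\hat H)/\hat\gamma,\qquad j=0,1,
\]
with $\Lambda_j=\infty$ if $D\leq j$. A large value of $\Lambda_j$ is evidence that at most $j$ roots are near one.

The second step uses two $t$-type statistics, $T_0$ for a stationary and $T_1$ for an integrated series. For $\psi\in C_c^\infty(0,1)$ let
\[
X_n(\psi)=\frac1{k!}\sum_{t=k+1}^na'\Delta^kY_t\int_{(t-1)/n}^{t/n}\psi(x)dx .
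\]
We only consider $n$ so large that all functions in use vanish on $(0,k/n]$. Then $X_n(\psi)$ has mean $\theta\int\psi$. Choose $\psi_0,\psi_1,\zeta\in C_c^\infty(0,1)$ with $\int\psi_0=\int\psi_1=1$, $\int\zeta=0$, and $\zeta\neq0$. For an integer $K\geq1$ put $\zeta_{K,i}(x)=\zeta(Kx-i+1)$ and
\begin{gather*}
S_{j,K}=\frac1K\sum_{i=1}^K\frac{X_n(\zeta_{K,i})^2}{\|\zeta_{K,i}^{(k-j)}\|^2},\\
\hat s_j=\|\psi_j^{(k-j)}\|\big(S_{j,K}+K^{-1}S_{j,K^2}\big)^{1/2}+n^{-k-1}\hat\gamma^{1/2},\qquad T_j=X_n(\psi_j)/\hat s_j .
\end{gather*}
The term $S_{j,K^2}$ protects against moving average roots near one. The term involving $\hat\gamma$ protects against high spectral peaks away from frequency zero. Given $c\geq z>0$, the test rejects if
\begin{equation}\label{test}
\big(\Lambda_0>c\text{ and }|T_0|>z\big)\quad\text{or}\quad
\big(\Lambda_1>c\text{ and }|T_1|>z\big)\quad\text{or}\quad
\big(\Lambda_1>c\text{ and }|T_0|>c\big).
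\end{equation}

\begin{theorem}\label{positive}
Let $\varepsilon>0$. There are $\psi_0,\psi_1,\zeta,z,K,c$, and $n_0$, depending only on the testing problem, $\alpha$, and $\varepsilon$, with the following properties. Let $\varphi_n$ be the invariant test \eqref{test} for $n\geq n_0$, and $\varphi_n=0$ for $n<n_0$.
\begin{enumerate}
\item The size of $\varphi_n$ is at most $\alpha$ for every $n$.
\item For every regular $U$ with $s\leq1$,
\[
\lim_{b\to\infty}\liminf_{n\to\infty}\inf_{|\theta|\geq b\sqrt{v_n}}\pow_{\varphi_n}(\theta,U)=1 .
\]
\item For every regular $U$ with $s=d_a$,
\[
\limsup_{n\to\infty}\ \sup_{\theta\in\R}\big[\Pi^*(\theta/\sqrt{v_n})-\pow_{\varphi_n}(\theta,U)\big]\leq\varepsilon .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
(i) There is no conflict with \cite{PP2019}. An F-type test with a positive variance estimate rejects whenever the estimated trend is large enough. The test \eqref{test} never rejects if the detrended data are compatible with two roots near one.

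(ii) The proof does not provide numerical values for $K$, $c$, and $n_0$, and we make no claim about power in small samples.
\end{remark}

\section{Further results concerning power}\label{further}

We have not determined the limit of $\Pi_n(b,U)$ in the second case of Theorem \ref{main}. For stationary $U$ the next result gives the order of the loss. Recall that, for small $\alpha$, GLS reaches power $1/2$ at $b$ of order $\log^{1/2}(1/\alpha)$.

\begin{theorem}\label{loss}
Let $U$ be regular with $s=1$ and $d=0$. There are $c_1,c_2>0$, not depending on $\alpha$, such that for all $\alpha\leq1/8$
\[
\limsup_{n\to\infty}\Pi_n\big(c_1\log^{3/2}(1/\alpha),U\big)\leq\frac12\leq\liminf_{n\to\infty}\Pi_n\big(c_2\log^{3/2}(1/\alpha),U\big).
\]
\end{theorem}

The slack jumps when an autoregressive and a moving average factor cancel. The following theorem locates the transitions between the three cases. It requires $\ell\geq1$, and so covers state space models and ARMA($p,q$) models with $q\geq p$.

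\begin{theorem}\label{weak}
Let $\ell\geq1$ and $D\geq2$. Let $U^{(n)}\in\Sm$ satisfy \eqref{real} with matrices $A$ whose spectral radii are bounded away from one. Assume that the eigenvalues of the spectral densities are bounded away from zero and infinity, uniformly in $n$. Let $\sigma_{i,n}$ be the $i$-th singular value of the infinite Hankel matrix $[\Gamma(\ell+i'+i'')]_{i',i''\geq0}$ of $U^{(n)}$.
\begin{enumerate}
\item If $\sqrt n\,\sigma_{D-1,n}\to\infty$, then $\lim_{b\to\infty}\liminf_n\Pi_n(b,U^{(n)})=1$. Otherwise,
\[
\liminf_{n\to\infty}\ \sup_{b>0}\Pi_n(b,U^{(n)})<1.
\]
\item For each $b>0$, $\Pi_n(b,U^{(n)})\to\Pi^*(b)$ if and only if $\sqrt n\,\sigma_{D,n}\to\infty$.
\end{enumerate}
\end{theorem}

The positive statements are again obtained from the test \eqref{test}. That test also keeps the GLS rate when a single root approaches one at any speed.

\begin{proposition}\label{near}
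Let $P$ and $V$ define a regular process with $s=d_a=1$. Let $U^{(n)}$ be the stationary solution of $U_t=\rho_nPU_{t-1}+V_t$, where $0<\rho_n<1$ and $\rho_n\to1$. Then Part 2 of Theorem \ref{positive} holds with $U^{(n)}$ and $v_n(U^{(n)})$ in place of $U$ and $v_n$.
\end{proposition}

\section{Consequences for ARMA and vector autoregressive errors}\label{conseq}

\subsection{ARMA errors}

\begin{corollary}\label{arma}
Let $m=1$ and let $\Sm$ be the stationary Gaussian ARMA($p,q$) model. Let $U$ be a Gaussian ARIMA($p_0,d,q_0$) process with $d\in\{0,1\}$, $p_0+d\leq p$, and $q_0\leq q$, started at $U_0=0$ if $d=1$. Suppose its autoregressive and moving average polynomials are coprime, have exact degrees $p_0$ and $q_0$, and have no zeros in the closed unit disc. Then Theorems \ref{main} and \ref{positive} apply with $d_a=d$ and
\[
s=\min(p-p_0,\;q-q_0+d).
\]
\end{corollary}

In an AR($p$) model we always have $s=d$. Hence GLS power can be approached at all of these processes, stationary or integrated, by one test of correct size. For mixed models and stationary $U$, the first, second, or third case of Theorem \ref{main} occurs according as $\min(p-p_0,q-q_0)$ is zero, one, or larger. White noise thus falls under the second case in the ARMA(1,1) model and under the third in the ARMA(2,2) model. The third case is absent if and only if $p\leq1$ or $q=0$, since otherwise the random walk has slack $\min(p,q+1)\geq2$.

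\subsection{Vector autoregressive errors}

\begin{corollary}\label{var}
Let $\Sm$ be the stationary Gaussian VAR($p$) model. Let $\Phi(L)U_t=\epsilon_t$, where $\epsilon$ is nonsingular Gaussian white noise, $\Phi(0)=I$, and $\Phi$ has degree at most $p$. Put $d=\dim\ker\Phi(1)$, and suppose that $\det\Phi(x)/(1-x)^d$ has no zeros in the closed unit disc. Take the solution whose orthogonal projection on $\ker\Phi(1)$ vanishes at $t=0$ and whose differences and cointegrating relations are stationary. Then $U$ is regular with $s=d$. Hence Part 1 of Theorem \ref{main} applies if $d=0$, or if $d=1$ and $a$ is not a cointegrating vector. Part 2 applies if $d=1$ and $a$ is a cointegrating vector. Part 3 applies for every $a$ if $d\geq2$.
\end{corollary}

No overfitting is involved in the last statement. The drift of a random walk can be tested efficiently with size controlled over all stationary AR(1) processes. The drift of one of two independent random walks cannot be tested at all, in the sense of Part 3, if size is to be controlled over all stationary bivariate VAR(1) processes.

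\appendix

\section{Appendix: Auxiliary results and proofs of Theorems \ref{main} and \ref{imposs}}

In the appendices $C$ denotes positive constants that may change from line to line. We put $\Omega=2\pi f_V(0)$. Processes are identified with their first $n$ terms where convenient, and $\KL$ is the Kullback--Leibler divergence between the laws of its arguments. By the data processing inequality, every test satisfies
\begin{equation}\label{kl1}
\E\varphi(W_1)\,\log\big(1/\E\varphi(W_0)\big)\leq\KL(W_1,W_0)+\log2 .
\end{equation}
In particular, bounded divergence implies contiguity of the first sequence of laws to the second. If $W\sim N(0,\Sigma)$ and $\det F>0$, then
\begin{equation}\label{kl2}
\KL(FW+x,W)=\tfrac12\|\Sigma^{-1/2}(F-I)\Sigma^{1/2}\|_{\mathrm{Fr}}^2+\tr(F-I)-\log\det F+\tfrac12x'\Sigma^{-1}x,
\end{equation}
where $\|\cdot\|_{\mathrm{Fr}}$ is the Frobenius norm.

It suffices to prove upper bounds on power for invariant tests. This is the Hunt--Stein argument \citep[Section 8.5]{LR2005}. Average $\varphi(\cdot+\mu)$ over $\mu$ in expanding balls of $\M_0$ and take a weak-$*$ limit point. The result is almost everywhere equal to an invariant test, whose size is not larger and whose power is not smaller than that of $\varphi$.

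Call a centered Gaussian vector $W$ in $\R^{mn}$ a \emph{null limit} if its projection on $\M_0^\perp$ is nonsingular on that space and is a limit in distribution of projections of members of $\Sm$. The convergence then holds in total variation. Therefore
\begin{equation}\label{nulllimit}
\E\varphi(W)\leq\alpha\quad\text{for every null limit $W$ and every invariant $\varphi$ of size at most }\alpha .
\end{equation}
A nonsingular limit of null limits is again a null limit.

For regular $U$, let $\mathcal F$ and $\mathcal P$ be the closed spans in $L^2$ of the coordinates of $\Delta U_t$ for $t\geq\ell+1$ and for $t\leq0$, respectively. Then $r$ is the dimension of the projection of $\mathcal F$ on $\mathcal P$.

\begin{lemma}\label{spans}
Let $U$ be regular. The coordinates of $V_t$ lie in $\mathcal P$ for $t\leq0$, and those of $(I-P)V_t$ lie in $\mathcal F$ for $t\geq\ell$. Furthermore, $H=\E Z_t^+Z_t^{-\prime}$ has rank $r$.
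\end{lemma}

\noindent\textbf{Proof:} If a centered stationary process $W$ has a spectral density, then $N^{-1}\sum_{i=1}^N(W_t-W_{t\pm i})\to W_t$ in $L^2$. So $\{W_t:t\geq t_0\}$ and $\{\Delta W_t:t\geq t_0+1\}$ have the same closed span, and so do $\{W_t:t\leq0\}$ and $\{\Delta W_t:t\leq0\}$. Taking $W=(I-P)V$, and noting that $PV_t=P\Delta U_t$, gives the first claims. Repeated application shows that $\mathcal F$ is spanned by $\Delta^{k+3}U_t$, $t\geq\ell+k+3$, and $\mathcal P$ by $\Delta^{k+1}U_t$, $t\leq0$. The infinite block Hankel matrix of covariances between these variables therefore has rank $r\leq D$, and $H$ consists of its first $D$ block rows and columns. $\blacksquare$

\begin{lemma}\label{filter}
Let $U$ be regular and $d\leq d'\leq s$. Write $P=J_1J_2'$, where $J_1$ and $J_2$ are $m\times d$ matrices of full column rank, each extended by $d'-d$ zero columns. For a stable $d'\times d'$ matrix $M$, let $x_t=Mx_{t-1}+J_2'V_t$ be stationary and put $U_t^M=(I-P)V_t+J_1x_t$. Then $U^M\in\Sm$. As $M\to I$ with $t\geq1$ fixed,
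\begin{equation}\label{expansion}
U_t^M-U_t-J_1\sum_{j=0}^t\binom tj(M-I)^jx_0\to0\quad\text{in }L^2 .
\end{equation}
Moreover, $U$ is a null limit.
\end{lemma}

\noindent\textbf{Proof:} The transfer function $I-P+J_1(I-Mx)^{-1}J_2'$ is rational and equals $I$ at $x=0$. So $U^M$ has a bounded and almost everywhere nonsingular spectral density, and its autocovariances tend to zero. By Lemma \ref{spans}, $U^M_t$ lies in $\mathcal P$ for $t\leq0$. Since $J_2'V_t=J_2'\Delta U_t$, it lies in the sum of $\mathcal F$ and the span of the coordinates of $x_\ell$ for $t\geq\ell$. The Hankel rank of $U^M$ is thus at most $r+d'\leq D$.

Relation \eqref{expansion} follows from $x_t=M^tx_0+\sum_{i=1}^tM^{t-i}J_2'V_i$. Finally, take $M=(1-\eta)I$ with $\eta\downarrow0$. Then $\E\|x_0\|^2=O(1/\eta)$, so the terms with $j\geq1$ vanish in the limit. The term with $j=0$ belongs to $\M_0$. $\blacksquare$

\begin{lemma}\label{leak}
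Let $U$ be regular with $d_a=0$ and $s\geq1$. Put $a_1=(I-P)a$, so that $Pa_1=0$ and $a'a_1=1$. Let $a_2=a$ if $d=0$, and otherwise let $a_2\neq0$ satisfy $a_2'P=a_2'$. For $\kappa>0$ put
\[
U_t^\kappa=U_t+\kappa a_1\sum_{i=1}^ta_2'V_i .
\]
Up to a random intercept, $U^\kappa$ is a regular process with $d_a=1$ and slack at least $s$.
\end{lemma}

\noindent\textbf{Proof:} If $d\geq1$, then $U^\kappa=SU$ with $S=I+\kappa a_1a_2'$, which is invertible because $a_2'a_1=0$. This process is generated by $SPS^{-1}$ and $SV$. It has the same $r$ and $d$ as $U$, and $a'SP=\kappa a_2'\neq0$.

If $d=0$, then $U^\kappa_t-aa'V_0$ is generated by the projection $aa'$ and the process $V_t+aa'(\kappa V_t-V_{t-1})$. The latter has a positive definite spectral density, since $1+\kappa-e^{-\im\omega}\neq0$. By Lemma \ref{spans}, $\Delta U^\kappa_t=\Delta U_t+\kappa aa'V_t$ lies in $\mathcal F$ for $t\geq\ell+1$ and in $\mathcal P$ for $t\leq0$. So its Hankel rank is at most $r$, and $r+1\leq D$. $\blacksquare$

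\medskip\noindent\textbf{Proof of Theorem \ref{imposs}:} By \eqref{nulllimit} it suffices to show that $(U_t+\tau\G at^k)_{t\leq n}$ is a null limit, where $\G$ is independent of $U$. We may assume $d_a=1$, since the case $d_a=0$ then follows from Lemma \ref{leak} on letting $\kappa\to0$.

Apply Lemma \ref{filter} with $d'=\max(d,2)$, choosing the first column of $J_1$ not orthogonal to $a$. Let $R_\xi$ be the rotation of the plane by the angle $\xi$. Fix $\tau_0>0$, put
\[
M=(1-\eta)\diag(R_\xi,I_{d'-2}),\qquad\eta=\xi^{2k}/\tau_0^2,
\]
and let $\xi\downarrow0$. As $\eta/\xi\to0$, we have $(M-I)/\xi\to\diag(R_{\pi/2},0)$. Again $\E\|x_0\|^2=O(1/\eta)$.

Combine the first two coordinates of $x_0$ into a complex variable $\mathsf x$. It is obtained from the corresponding combination of $J_2'V$ by the filter $g(\omega)=(1-(1-\eta)e^{\im(\xi-\omega)})^{-1}$. The function $(2\eta-\eta^2)|g|^2/(2\pi)$ is a Poisson kernel that concentrates at zero. Hence $2\eta\E|\mathsf x|^2\to\varpi$, where $\varpi>0$ is the sum of the first two diagonal elements of $J_2'\Omega J_2$. Since $|g(-\omega)|\leq C/(\xi+\omega)$ on $[0,\pi]$, the Cauchy--Schwarz inequality gives
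\[
|\E\mathsf x^2|\leq C\int_0^\pi|g(\omega)g(-\omega)|d\omega\leq C(\eta\xi)^{-1/2}=o(1/\eta).
\]
Also $\|\E\mathsf xV_t\|\leq C\int|g|=O(\log(1/\eta))$. So the first two coordinates of $\sqrt\eta\,x_0$ converge in distribution, jointly with $U$, to a $N(0,\frac\varpi4I_2)$ vector that is independent of $U$.

Now consider the sum in \eqref{expansion}. The terms with $j<k$ are polynomials in $t$ of degree less than $k$, and so belong to $\M_0$. The terms with $j>k$ are $O(\xi)$ in $L^2$. The remaining term is
\[
\tau_0\binom tkJ_1\big((M-I)/\xi\big)^k\sqrt\eta\,x_0 .
\]
It converges to $\tau_0\binom tkJ_1x_*$, where $x_*\sim N(0,\diag(\frac\varpi4I_2,0))$ is independent of $U$. Modulo $\M_0$ this equals $(\tau_0a'J_1x_*/k!)\,at^k$. The variance of $a'J_1x_*$ is positive and does not depend on $\tau_0$. A suitable choice of $\tau_0$ completes the proof. $\blacksquare$

\begin{lemma}\label{strict}
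For regular $U$ we have $\Pi_n(b,U)\leq\Pi^*(b)$. Further, let $U^{(n)}$ and $\tilde U^{(n)}$ be regular with a common fixed $P$ and $d_a=0$. Suppose that the eigenvalues of the associated densities $f_V$ are uniformly bounded away from zero and infinity, that $\tilde U^{(n)}$ has slack at least one, and that $\KL(\tilde U^{(n)},U^{(n)})$ is bounded. Then $\limsup_n\Pi_n(b,U^{(n)})<\Pi^*(b)$ for every $b>0$. The same holds along subsequences.
\end{lemma}

\noindent\textbf{Proof:} Let $\hat\theta(y)=\sum_tw_t'y_t$ be the GLS estimator for $U$, and let $\varphi^*$ be the GLS test. For the data projected on $\M_0^\perp$, the likelihood ratio of the equal mixture of $\theta=\pm b\sqrt{v_n}$ against $\theta=0$ is $\mathcal L=e^{-b^2/2}\cosh(b\hat\theta/\sqrt{v_n})$. Put $\mathcal L_*=e^{-b^2/2}\cosh(bz_*)$. Let $\varphi$ be invariant with size at most $\alpha$, and let $\bar\Pi$ be its average power at these two points. As $U$ is a null limit, $\E\varphi(U)\leq\alpha$. With expectations taken at $\theta=0$, it follows that
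\begin{equation}\label{NP}
\E|\varphi^*-\varphi||\mathcal L-\mathcal L_*|=\E(\varphi^*-\varphi)(\mathcal L-\mathcal L_*)\leq\Pi^*(b)-\bar\Pi .
\end{equation}
This proves the first claim.

If the second claim fails, there are invariant tests $\varphi_n$ of size at most $\alpha$ for which the right side of \eqref{NP}, with $U=U^{(n)}$, tends to zero along a subsequence. The law of $\mathcal L$ is atomless and does not depend on $n$. Hence $\varphi_n-\varphi_n^*\to0$ in probability under $U^{(n)}$.

Let $W$ be obtained from $\tilde U=\tilde U^{(n)}$ by Lemma \ref{leak} with $\kappa=\kappa_0/n$. It is a null limit. The bijection $y\mapsto(y_t-Py_{t-1})_{t\leq n}$, with $y_0=0$, sends $\tilde U$ to its generating process $\tilde V$ and $W$ to $F\tilde V$. Here $F=I+\kappa\,\mathsf J\otimes a_1a_2'$, and $\mathsf J$ is the $n\times n$ matrix with ones on and below the diagonal. We have $\|F-I\|_{\mathrm{Fr}}\leq C\kappa_0$, $\tr(F-I)\leq\kappa_0$, and $\det F\geq1$. So $\KL(W,\tilde U)$ is bounded, by \eqref{kl2}. Two applications of contiguity give $\varphi_n(W)-\varphi_n^*(W)\to0$ in probability, whence $\limsup\E\varphi_n^*(W)\leq\alpha$.

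On the other hand, with $\bar w_i=\sum_{t\geq i}w_t'a_1$,
\[
\hat\theta(W)=\hat\theta(\tilde U)+\kappa\sum_{i=1}^n\bar w_i\,a_2'\tilde V_i .
\]
Unbiasedness at the trend $a_1t^k$ means $\sum_i\bar w_i(i^k-(i-1)^k)=1$, so that $\sum_i\bar w_i^2\geq k^{-2}n^{1-2k}$. The second term therefore has standard deviation at least $\kappa_0n^{-k-1/2}/C$. The first has standard deviation at most $C\sqrt{v_n}$, and $v_n\leq Cn^{-2k-1}$ by comparison with least squares applied to $a'Y$. For large fixed $\kappa_0$ we get $\Var\hat\theta(W)\geq4v_n$. Then $\E\varphi_n^*(W)\geq\Pr(2|\G|>z_*)>\alpha$, a contradiction. $\blacksquare$

\medskip\noindent\textbf{Proof of Theorem \ref{main}:} The test $\varphi\equiv\alpha$ and Lemma \ref{strict} give the two general bounds. The cases are exhaustive because $d_a\leq\min(s,1)$. The positive statements in Parts 1 and 2 follow from Theorem \ref{positive}, proved below, since $\varepsilon$ is arbitrary and $\Pi^*(b)$ increases in $|b|$. The strict inequality in Part 2 is Lemma \ref{strict} with $\tilde U^{(n)}=U^{(n)}=U$. Part 3 follows from Theorem \ref{imposs} on letting $\tau\to\infty$. $\blacksquare$

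\section{Appendix: Auxiliary results and proof of Theorem \ref{positive}}

For each $U\in\Sm$ fix a representation \eqref{real}. Let $\nu_n(U)$ be the number of eigenvalues of $A$, counted with multiplicity, whose distance from $1$ is at most $n^{-1/2}$. Call these eigenvalues \emph{near}. Put $\gamma=\E\|Z_t\|^2$. In the next two lemmata no constant depends on $U$, and suprema over empty sets are zero.

A nonzero, nonnegative quadratic form $S$ in a centered Gaussian vector satisfies, for $x>0$,
\begin{equation}\label{quad}
\Pr(S\leq x\E S)\leq\sqrt{ex},\qquad\Pr(S\leq\E S-x)\leq\exp\big(-x^2/(2\Var S)\big).
\end{equation}
These are Chernoff bounds, based on $\E e^{-tS}\leq(1+2t\E S)^{-1/2}$ and $\E e^{-t(S-\E S)}\leq e^{t^2\Var(S)/2}$ for $t\geq0$. By the first bound, $\gamma/\hat\gamma$ is bounded in probability, uniformly in $n$ and $U\in\Sm$.

\begin{lemma}\label{pretest}
For $j=0,1$ we have $\ \lim_{c\to\infty}\limsup_n\sup_{U\in\Sm:\,\nu_n(U)>j}\Pr(\Lambda_j>c)=0$.
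\end{lemma}

\noindent\textbf{Proof:} Let $\nu_n(U)>j$. There is a real monic quadratic $\mathsf p$, with both zeros within $n^{-1/2}$ of $1$, such that $\rank\mathsf p(A)\leq D-j-1$. [If some near eigenvalue is not real, take it and its conjugate as zeros. Otherwise take $j+1$ near eigenvalues, and add the zero $1$ if $j=0$.]

Block $i$ of $Z_t^+$ equals $(L^{-1}-1)^{k+3}U_{t+\ell+i}$. Define $\tilde Z_t^+$ and $\tilde H$ by replacing a factor $(L^{-1}-1)^2$ by $\mathsf p(L^{-1})$. The coefficients change by $O(n^{-1/2})$, so the Cauchy--Schwarz inequality gives
\[
\|\hat H-\tilde H\|\leq Cn^{-1/2}\hat\gamma .
\]
Let $O$ be the matrix with block rows $B_1A^i$, $0\leq i<D$. By \eqref{real},
\[
\Cov(\tilde Z_t^+,U_{t-h})=O\,\mathsf p(A)(A-I)^{k+1}A^hB_2,\qquad h\geq0 .
\]
Let $N$ be the orthogonal projection on the orthogonal complement of the range of $O\,\mathsf p(A)$. Then $W_t=N\tilde Z_t^+$ is independent of $(U_{t'})_{t'\leq t}$, and $\E\|W_t\|^2\leq C\gamma$. Moreover, $W_t$ is a function of $(U_{t'})_{t'\leq t+h_0}$, where $h_0=|\ell|+k+D+2$.

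If $t\geq t'+h_0$, then $W_t$ is independent of $(Z_t^-,W_{t'},Z_{t'}^-)$, and so $\E[W_t'W_{t'}\,Z_t^{-\prime}Z_{t'}^-]=0$. For all $t,t'$ this expectation is at most $C\gamma^2$ in modulus, by Gaussianity. Thus $\E\|N\tilde H\|_{\mathrm{Fr}}^2\leq C\gamma^2/n$. Since $\rank(I-N)\leq D-j-1$, we have $\sigma_{D-j}(\hat H)\leq\|N\hat H\|$. Hence
\[
\Lambda_j\leq C+\frac{\sqrt n\|N\tilde H\|}{\gamma}\cdot\frac\gamma{\hat\gamma},
\]
and the right side is uniformly bounded in probability. $\blacksquare$

\medskip
For $\psi\in C_c^\infty(0,1)$ let $\hat\psi(\lambda)=\int e^{-\im\lambda x}\psi(x)dx$ and $\hat\psi_n(\lambda)=\sum_te^{-\im\lambda t/n}\int_{(t-1)/n}^{t/n}\psi$. Then $\hat\psi_n\to\hat\psi$ pointwise. Repeated summation by parts shows that, for every $N\geq0$,
\begin{equation}\label{decay}
|\hat\psi_n(\lambda)|\leq C_{\psi,N}(1+|\lambda|)^{-N},\qquad|\lambda|\leq\pi n .
\end{equation}

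\begin{lemma}\label{second}
Fix $\psi_0,\psi_1,\zeta$, let $\theta=0$, and put
\[
p_{ij}(K,z)=\limsup_{n\to\infty}\ \sup_{U\in\Sm:\,\nu_n(U)\leq i}\Pr(|T_j|>z).
\]
Then the following hold for every $z>0$.
\begin{enumerate}
\item $\limsup_{K\to\infty}p_{jj}(K,z)\leq\Pr(|\G|>z)$ for $j=0,1$.
\item $\lim_{K\to\infty}p_{01}(K,z)=0$.
\item $p_{10}(K,z)\leq e^{-K/C_0}+2e^{-z^2/(C_0K^2)}$, where $C_0$ does not depend on $K$ or $z$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:} 1. We first remove the high frequencies. Use the spectral representation of $a'U$ to write $X_n=X_n^{\mathrm{lo}}+X_n^{\mathrm{hi}}$, where the first term collects the frequencies $|\omega|\leq n^{-2/3}$. By \eqref{decay}, for every $N$,
\[
\Var X_n^{\mathrm{hi}}(\psi)\leq\gamma\sup_{n^{-2/3}<|\omega|\leq\pi}\frac{|\hat\psi_n(n\omega)|^2}{|1-e^{-\im\omega}|^2}\leq C_{\psi,N}\,n^{-N}\gamma .
\]
So $X_n^{\mathrm{hi}}(\psi)/(n^{-k-1}\hat\gamma^{1/2})\to0$ in probability, uniformly over $\Sm$. The first summand of $\hat s_j$ is a seminorm in finitely many values of $X_n$; denote it by $\mathcal N_j(X_n)$. By the triangle inequality, outside an event whose probability tends to zero uniformly,
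\[
|T_j|>z\quad\text{implies}\quad|X_n^{\mathrm{lo}}(\psi_j)|\geq z\,\mathcal N_j(X_n^{\mathrm{lo}}).
\]

2. We next find the possible limits of $X_n^{\mathrm{lo}}$. Put $\bar q=\max(D+\ell-1,0)$. For $w\in[0,1]$ let $g_w(\lambda)=\lambda^2/(w\lambda^2+1-w)$, with $g_1\equiv1$. Let $\mathcal H$ be the set of functions $g_wQ$, where $Q\neq0$ is an even nonnegative polynomial of degree at most $2\bar q$. For $h\in\mathcal H$, let $\Xi_h$ be the centered Gaussian process, linear in $\chi\in C_c^\infty(0,1)$, with $\Var\Xi_h(\chi)=(2\pi)^{-1}\int|\hat\chi|^2h$.

Take any sequence $U^{(n)}\in\Sm$ with $\nu_n(U^{(n)})\leq1$. By \eqref{CH}, the spectral density of $a'U^{(n)}$ is a nonzero cosine polynomial of degree at most $\bar q$ divided by $\prod_i|1-\rho_ie^{-\im\omega}|^2$, where the $\rho_i$ are the eigenvalues of $A$. Write $\omega=\lambda/n$ and $x=2n\sin(\lambda/2n)$, and let $|\lambda|\leq n^{1/3}$. The numerator is a polynomial in $x^2$. An eigenvalue that is not near contributes $|1-\rho_i|^2(1+O(n^{-1/6}))$. A near eigenvalue $\rho$ is real and positive, being the only one, and contributes $(1-\rho)^2+\rho x^2/n^2$. Up to a factor not depending on $\lambda$, the spectral density of $a'\Delta U^{(n)}$ is therefore
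\[
(1+O(n^{-1/6}))\,g_{w_n}(x)Q_n(x).
\]
Here $w_n\in[0,1]$, and $w_n=0$ if there is no near eigenvalue. The even polynomial $Q_n$ is nonnegative on $[-2n,2n]$, and we normalize its coefficient vector to have norm $\|Q_n\|=1$.

Along a subsequence $w_n\to w$ and $Q_n\to Q$, so that $h=g_wQ\in\mathcal H$. By \eqref{decay} and dominated convergence, a suitable multiple of $X_n^{\mathrm{lo}}$ converges in its finite-dimensional distributions to the process $\psi\mapsto\Xi_h(\psi^{(k-1)})$. If $w=0$, this has the same law as $\psi\mapsto\Xi_Q(\psi^{(k)})$, and $Q=g_1Q\in\mathcal H$. By the portmanteau theorem it remains to bound the probability of the closed event in Step 1 for these limits.

3. Fix $\chi_0,\chi\in C_c^\infty(0,1)$ of unit norm. For $h\in\mathcal H$ put
\[
S_K=\frac1K\sum_{i=1}^K\Xi_h\big(\sqrt K\chi(K\cdot-i+1)\big)^2,\qquad M_K=\E S_K=\frac1{2\pi}\int|\hat\chi(\lambda)|^2h(K\lambda)d\lambda .
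\]
We have $\min(1,\lambda^2)\leq g_w(\lambda)\leq\max(1,\lambda^2)$, and $\hat\chi\neq0$ almost everywhere. By compactness,
\begin{equation}\label{normeq}
\int|\hat\chi|^2g_wQ\geq\int_{|\lambda|\geq1}|\hat\chi|^2Q\geq\|Q\|/C
\end{equation}
for all $w$ and $Q$ as above. Since $\mathcal H$ is invariant under dilations, it follows that
\begin{equation}\label{growth}
h(K\lambda)\leq CM_K(1+\lambda^2)^{\bar q+1}\qquad\text{for all $h\in\mathcal H$, $K\geq1$, and $\lambda$.}
\end{equation}
The $K$ variables in $S_K$ form a stationary sequence. Its spectral density is a multiple of the periodization of $|\hat\chi|^2h(K\cdot)$, and so is at most $CM_K$ by \eqref{growth}. Hence $\Var S_K\leq CM_K^2/K$, and \eqref{quad} gives
\begin{equation}\label{conc}
\Pr\big(S_K\leq(1-\delta)M_K\big)\leq e^{-\delta^2K/C},\qquad0<\delta<1 .
\end{equation}

We claim that
\begin{equation}\label{ratio}
\limsup_{K\to\infty}\ \sup_{h\in\mathcal H}\frac{\Var\Xi_h(\chi_0)}{M_K+K^{-1}M_{K^2}}\leq1,
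\end{equation}
and that the limit is zero if $h$ is restricted to the functions $g_0Q$. Take any sequence $h_K$, and scale it so that $h_K(K\cdot)=g_{w_K}Q_K$ with $\|Q_K\|=1$. In the restricted case $w_K=0$. Pass to a subsequence with $w_K\to w$ and $Q_K\to Q$. The numerator is
\[
\frac1{2\pi}\int|\hat\chi_0(\lambda)|^2g_{w_K}(\lambda/K)Q_K(\lambda/K)d\lambda ,
\]
and $M_K\to(2\pi)^{-1}\int|\hat\chi|^2g_wQ>0$. If $w<1$, the numerator tends to zero. If $w=1$, its limit superior is at most $Q(0)$. In that case either $Q$ is constant, and then $M_K\to Q(0)$; or $Q$ is not constant, and then \eqref{normeq} gives $M_{K^2}\geq\|Q_K(K\cdot)\|/C\geq K^2/C'$ for large $K$. This proves the claim.

4. Take $\chi_0$ and $\chi$ to be the normalized versions of $\psi_j^{(k-j)}$ and $\zeta^{(k-j)}$. For $j=1$ with $\nu_n\leq1$, and for $j=0$ with $\nu_n=0$, the limiting event from Step 2 is
\[
|\Xi_h(\chi_0)|\geq z(S_K+K^{-1}S_{K^2})^{1/2}\quad\text{for some }h\in\mathcal H .
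\]
For $j=1$ with $\nu_n=0$, the function $h$ is of the form $g_0Q$. Parts 1 and 2 now follow from \eqref{conc} and from the two forms of \eqref{ratio}.

For Part 3 take $\chi$ proportional to $\zeta^{(k-1)}$. As $S_{0,K}$ is a fixed positive multiple of $K^{-2}S_{1,K}$, the limiting event implies $|\Xi_h(\psi_0^{(k-1)})|\geq zS_K^{1/2}/(CK)$. By \eqref{growth}, $\Var\Xi_h(\psi_0^{(k-1)})\leq CM_K$. Now use \eqref{conc} with $\delta=1/2$ and the Gaussian tail bound. $\blacksquare$

\medskip
Let $\mathsf L_i$ be the monic Legendre polynomial of degree $i$ on $(0,1)$, and put $\kappa_i=(i!)^2/\|\mathsf L_i\|^2$. For $\psi\in C_c^\infty(0,1)$ we have $\int\psi=(-1)^i\int\psi^{(i)}\mathsf L_i/i!$. The functions $\psi^{(i)}$ are dense in the orthogonal complement of the polynomials of degree less than $i$. Hence
\begin{equation}\label{kappa}
\inf\big\{\|\psi^{(i)}\|^2:\psi\in C_c^\infty(0,1),\ {\textstyle\int}\psi=1\big\}=\kappa_i .
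\end{equation}
The formula for $v_n$ in the next lemma is a version of a classical result of \cite{G1954}.

\begin{lemma}\label{powerlemma}
Let $U^{(n)}$ be regular with a common $P$, and let the densities $f_V$ converge uniformly to an everywhere positive definite limit, to which $\Omega$ refers. Put $j=d_a$ and $i=k-j$. Let $a_*=P'a$ if $j=1$ and $a_*=a$ if $j=0$, and put
\[
u_n=a_*'\Omega a_*\big/\big((k!)^2n^{2i+1}\big).
\]
\begin{enumerate}
\item $\hat H-H=O_p(n^{-1/2})$ and $\hat\gamma=O_p(1)$.
\item $\Var X_n(\psi_j)\sim u_n\|\psi_j^{(i)}\|^2$. The ratio $\hat s_j^2/\Var X_n(\psi_j)$ does not depend on the trend. It converges in distribution to $\chi^2_K/K+\chi^2_{K^2}/K^3$, with two possibly dependent chi-square variables.
\item $v_n/u_n$ is bounded away from zero and infinity. It converges to $\kappa_i$ if $j=1$ or $d=0$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:} Part 1 holds because $Z$ is Gaussian with uniformly bounded spectral density.

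The spectral densities of $a'\Delta^jU^{(n)}$ are uniformly bounded, and their values at $\lambda/n$ converge to $a_*'\Omega a_*/(2\pi)$. By \eqref{decay} and dominated convergence,
\[
\Cov(X_n(\psi),X_n(\tilde\psi))/u_n\to{\textstyle\int}\psi^{(i)}\tilde\psi^{(i)} .
\]
The functions $\zeta_{K,1},\dots,\zeta_{K,K}$ have disjoint supports and integral zero, and $n^{-2k-2}=o(u_n)$. Part 2 follows.

As $X_n(\psi_j)$ is unbiased, \eqref{kappa} yields $\limsup v_n/u_n\leq\kappa_i$. For a lower bound, let $\mu\in\M_1$ and $x_t=\mu_t-P\mu_{t-1}$ for $t=1,\dots,n$, with $\mu_0=0$. Let $\hat x$ be the Fourier transform of any finitely supported extension of $x$ to $\mathbb Z$. An unbiased linear estimator has the form $\sum_tw_t'(Y_t-PY_{t-1})$, where $Y_0=0$ and $\sum_tw_t'x_t=1$. Its variance is $\int\hat w^*f_V\hat w$. Parseval's identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{CR}
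1/v_n\leq(2\pi)^{-2}\int_{-\pi}^\pi\hat x^*f_V^{-1}\hat x\,d\omega .
\end{equation}
Take $x_t=a_1(k!/i!)\,n^i\mathsf L_i(t/n)$, extended by zero. Here $a_1=\Omega a_*/(a_*'\Omega a_*)$ if $j=1$ or $d=0$, and $a_1=(I-P)a$ otherwise. In each case $\mu_t=(I-P)x_t+P\sum_{t'\leq t}x_{t'}$ belongs to $\M_1$. Since $\sum\|\Delta x_t\|^2=o(\sum\|x_t\|^2)$, the function $\|\hat x\|^2$ concentrates at zero. The right side of \eqref{CR} is thus asymptotic to $a_1'\Omega^{-1}a_1\,(k!)^2n^{2i+1}/\kappa_i$. This proves Part 3. $\blacksquare$

\medskip\noindent\textbf{Proof of Theorem \ref{positive}:} The function $(z',\eta)\mapsto\Pr(|\G+\eta b|>z')$ is continuous at $(z_*,1)$, uniformly in $b\in\R$. So there is $\delta\in(0,1)$ such that, with $z=(1+\delta)z_*$,
\[
\Pr\big(|\G+\eta b|>(1+\delta)z\big)\geq\Pi^*(b)-\varepsilon/2\qquad\text{for all }b\in\R\text{ and }\eta\geq1-\delta .
\]
By \eqref{kappa}, choose $\psi_j$ with $\kappa_{k-j}^{1/2}/\|\psi_j^{(k-j)}\|>1-\delta$, and fix any admissible $\zeta$. Put $\alpha_0=(\alpha-\Pr(|\G|>z))/6>0$.

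Using Lemma \ref{second}, choose $K$ so large that $p_{jj}(K,z)\leq\Pr(|\G|>z)+\alpha_0$ for $j=0,1$, that $p_{01}(K,z)\leq\alpha_0$, and that $e^{-K/C_0}\leq\alpha_0$. Require also that the limit variable in Part 2 of Lemma \ref{powerlemma} is at least $(1+\delta)^2$ with probability at most $\varepsilon/2$. Then choose $c\geq z$ so large that $p_{10}(K,c)\leq2\alpha_0$ and that the limits superior in Lemma \ref{pretest} are at most $\alpha_0$.

The rejection region is contained in each of the following sets, and we use them in the cases indicated:
\begin{align*}
\nu_n(U)=0:&\quad\{|T_0|>z\}\cup\{|T_1|>z\},\\
\nu_n(U)=1:&\quad\{\Lambda_0>c\}\cup\{|T_1|>z\}\cup\{|T_0|>c\},\\
\nu_n(U)\geq2:&\quad\{\Lambda_0>c\}\cup\{\Lambda_1>c\}.
\end{align*}
The limit superior of the size is therefore at most $\Pr(|\G|>z)+4\alpha_0<\alpha$. This gives $n_0$ and proves Part 1.

Now let $U$ be regular. If $s\leq j<D$, then $\sigma_{D-j}(H)>0$ by Lemma \ref{spans}. Part 1 of Lemma \ref{powerlemma} then shows that $\Lambda_j\to\infty$ in probability, whatever the trend. If $D\leq j$, then $\Lambda_j=\infty$ by definition. For $s\leq1$, both $\hat s_{d_a}/\sqrt{v_n}$ and $(X_n(\psi_{d_a})-\theta)/\sqrt{v_n}$ are bounded in probability, and their laws do not depend on the trend. Part 2 follows from the last two clauses of \eqref{test}.

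Finally let $s=d_a=j$, so that $j=1$ or $d=0$. Put $\eta_n^2=v_n/\Var X_n(\psi_j)$. By Lemma \ref{powerlemma}, $\eta_n\geq1-\delta$ for large $n$. Uniformly in $\theta=b\sqrt{v_n}$, the power is at least
\[
\Pr\big(|\G+\eta_nb|>(1+\delta)z\big)-\Pr\big(\hat s_j^2\geq(1+\delta)^2\Var X_n(\psi_j)\big)-\Pr(\Lambda_j\leq c),
\]
which is at least $\Pi^*(b)-\varepsilon-o(1)$. $\blacksquare$

\section{Appendix: Proofs for Section \ref{further}}

\noindent\textbf{Proof of Theorem \ref{loss}:} Let $U^\kappa=FU$ be as in Lemma \ref{leak}, where $F=I+\kappa\,\mathsf J\otimes aa'$. In the direction $a$, the matrix $F^{-1}$ acts as the filter
\[
\frac{1-L}{1+\kappa-L}=1-\frac\kappa{1+\kappa-L}
\]
with zero initial values. Hence $\|F^{-1}-I\|_{\mathrm{Fr}}^2\leq n\kappa/2$, $\tr(F^{-1}-I)\leq0$, and $\log\det F\leq n\kappa$. For $\mu_t=\theta at^k$ we also have $\|F^{-1}\mu\|^2\leq k^2\theta^2n^{2k-1}/\kappa^2$. By \eqref{kl2},
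\[
\KL(\mu+U,U^\kappa)=\KL(F^{-1}\mu+F^{-1}U,U)\leq C\big(n\kappa+\theta^2n^{2k-1}/\kappa^2\big).
\]
For $\theta=b\sqrt{v_n}$ and $n\kappa=b^{2/3}$ this is at most $Cb^{2/3}$. Since $U^\kappa$ is a null limit, \eqref{kl1} shows that power at least $1/2$ requires
\[
Cb^{2/3}\geq\tfrac12\log(1/(4\alpha))\geq\tfrac16\log(1/\alpha).
\]
This gives $c_1$.

For the other inequality, fix $\psi_0$ and $\zeta$ independently of $\alpha$. Put $K=\lceil C_0\log(4/\alpha)\rceil$ and $z=K(C_0\log(8/\alpha))^{1/2}$. Then $p_{10}(K,z)\leq\alpha/2$. By Lemma \ref{pretest}, the test that rejects if $\Lambda_1>c$ and $|T_0|>z$ has size at most $\alpha$ for suitable $c$ and all large $n$. At $U$ we have $\Lambda_1\to\infty$ in probability. The limit variable in Lemma \ref{powerlemma} has mean at most $2$, so it is at least $8$ with probability at most $1/4$. The power is therefore asymptotically at least $\Pr(\G>-1)-1/4>1/2$, uniformly over $|\theta|\geq(\sqrt8z+1)(\Var X_n(\psi_0))^{1/2}$. As $z\leq C\log^{3/2}(1/\alpha)$, this gives $c_2$. $\blacksquare$

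\medskip\noindent\textbf{Proof of Theorem \ref{weak}:} Let $\bar\rho<1$ exceed all spectral radii by a fixed margin, and let $\mathsf c$ be the characteristic polynomial of $A$. For $g$ analytic in the open unit disc, $g(A)$ equals the value at $x=A$ of the polynomial
\[
\frac1{2\pi\im}\oint_{|y|=\bar\rho}g(y)\frac{\mathsf c(y)-\mathsf c(x)}{\mathsf c(y)(y-x)}\,dy .
\]
Taking $g(y)=y^h(1-y)^{-N}$ shows that, for fixed $N\geq0$,
\begin{equation}\label{interp}
A^h=\sum_{i=0}^{D-1}c_{h,i}A^i(I-A)^N\qquad\text{with }|c_{h,i}|\leq C\bar\rho^{\,h}.
\end{equation}
With $N=0$ this implies that the autocovariances decay geometrically, uniformly in $n$. So every subsequence has a further subsequence along which the spectral densities converge uniformly, and Lemma \ref{powerlemma} applies.

The blocks of $H$ are $B_1A^i(A-I)^{k+3}(I-A)^{k+1}A^{i'}B_2$. By \eqref{interp} with $N=k+3$ and $N=k+1$, the infinite Hankel matrix is obtained from $H$ by multiplication on both sides with uniformly bounded operators. Hence $\sigma_{i,n}\leq C\sigma_i(H)$. If $\sqrt n\,\sigma_{D-j,n}\to\infty$, it follows that $\Lambda_j\to\infty$ in probability. The last two paragraphs of the proof of Theorem \ref{positive} now give the sufficiency statements.

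For necessity we use the error bound for balanced truncation \citep{AF1987,HP1990}. Let $G_h=B_1A^hB_2$, with $A$ stable of order $D$, have Hankel singular values $\sigma_1\geq\sigma_2\geq\dots$, and let $0\leq D'<D$. Then there is a real sequence $\tilde G_h$ of the same form, of order at most $D'$, with
\[
\sup_{|x|=1}\Big\|\sum_{h\geq0}(G_h-\tilde G_h)x^h\Big\|\leq2D\sigma_{D'+1}.
\]
Suppose that $\sqrt n\,\sigma_{D-j,n}$ is bounded along a subsequence, where $j\in\{0,1\}$. Apply the bound with $D'=D-j-1$. Replace $\Gamma(h)$ by $\tilde G_{h-\ell}$ and $\Gamma(-h)$ by its transpose for $h\geq\ell$, which is possible because $\ell\geq1$. The spectral density changes by $O(n^{-1/2})$ uniformly. For large $n$ we obtain a stationary regular process $\tilde U^{(n)}$ with slack at least $j+1$ and $\KL(\tilde U^{(n)},U^{(n)})\leq C$.

For $j=0$, Lemma \ref{strict} completes the proof of Part 2. For $j=1$, let an invariant test of size at most $\alpha$ have power at least $1-\eta$ at $U^{(n)}$ for all large $|\theta|$. By Theorem \ref{imposs}, its type II error probability at $\tilde U^{(n)}$ is at least $(1-\alpha)/2$ for some such $\theta$. Applying \eqref{kl1} to $1-\varphi$ gives $\log(1/\eta)\leq2(C+\log2)/(1-\alpha)$. This proves Part 1. $\blacksquare$

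\medskip\noindent\textbf{Proof of Proposition \ref{near}:} The spectral densities of $\Delta U^{(n)}$ are uniformly bounded and converge for $\omega\neq0$ to that of $\Delta U$. So $H$ converges to its counterpart for $U$, we have $\hat\gamma=O_p(1)$, and $\Lambda_1\to\infty$ in probability.

Put $\delta_n=n(1-\rho_n)$ and $u_n=n^{1-2k}/(1+\delta_n^2)$. At $\omega=\lambda/n$ the spectral density of $a'\Delta U^{(n)}$ is at most
\[
C\frac{|1-e^{-\im\omega}|^2}{|1-\rho_ne^{-\im\omega}|^2}\leq C\frac{1+\lambda^2}{1+\delta_n^2}.
\]
By \eqref{decay}, $X_n(\psi_0)-\theta$ and $\hat s_0$ are $O_p(u_n^{1/2})$. In view of the last clause of \eqref{test}, it remains to show that $v_n\geq u_n/C$.

Choose $a_1$ with $Pa_1=a_1$ and $a'a_1=1$. Let $\mu_t=a_1n^kg(t/n)$, where $g$ is Lipschitz with compact support and $g(x)=x^k$ on $[0,1]$. The argument for \eqref{CR}, applied with the spectral density of $U^{(n)}$, gives $1/v_n\leq C\sum_{t\in\mathbb Z}\|\mu_t-\rho_n\mu_{t-1}\|^2\leq C/u_n$. $\blacksquare$

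\section{Appendix: Proofs for Section \ref{conseq}}

\noindent\textbf{Proof of Corollary \ref{arma}:} Here $D=p$, $\ell=q-p+1$, $P=d$, and $V=\Delta^dU$. By the argument in Lemma \ref{spans}, $r$ is the Hankel rank of the autocovariances of $V$ from lag $\ell+d$ on. By Remark \ref{examples}(i), $r\leq D'$ if and only if $V$ is ARMA($D',D'+q-p+d$). Because of coprimeness this means $p_0\leq D'$ and $q_0\leq D'+q-p+d$. Thus $r=\max(p_0,q_0-q+p-d)$. The formula for $s$ follows, and $s\geq d$ by the assumptions on the orders. $\blacksquare$

\medskip\noindent\textbf{Proof of Corollary \ref{var}:} Here $D=mp$ and $\ell=1-p$. Let $P$ be the orthogonal projection on $\ker\Phi(1)$, and put
\[
\Psi(x)=\Phi(x)(I-Px)^{-1}=\Phi(x)(I-P)+\Phi(x)P/(1-x).
\]
This is a polynomial of degree at most $p$, and $\Psi(x)P$ has degree at most $p-1$. Its determinant has no zeros in the closed unit disc. So $U$ is generated by $P$ and the stable autoregression $V=\Psi(L)^{-1}\epsilon$.

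By Lemma \ref{spans}, $\mathcal P$ is the closed span of $V_t$, $t\leq0$. Likewise $\mathcal F$ is spanned by $(I-P)V_t$, $t\geq1-p$, and $PV_t$, $t\geq2-p$. Those of these variables with $t\leq0$ span a subspace of $\mathcal P$ of dimension $p(m-d)+(p-1)d$. By the recursion $\Psi(L)V_t=\epsilon_t$, the projections of all the others on $\mathcal P$ lie in this subspace. Hence $r=mp-d$ and $s=d$. Finally, $d_a=0$ holds if and only if $a'U$ is stationary. $\blacksquare$

\end{document}
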